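# The Price of Polynomial Time in Partial Recovery of Tree-Structured Ising Models with Noisy Samples

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the recovery of an Ising tree on $d$ nodes, up to its equivalence class, when each node is flipped with its own unknown probability. Tandon et al. (2021) proved that order $\log d/[(1-\rho_{\max})(1-2q_{\max})^2\rho_{\min}^2]$ samples are necessary. The guarantee for their polynomial-time algorithm is polynomially larger in each of the three parameters. We determine how much of this gap can be closed on trees whose internal nodes carry many leaves. First, we show that an exhaustive search attains their lower bound up to a universal constant. Second, we show that polynomial time costs an explicit additional factor
$$\Gamma\asymp 1+\frac{q_{\max}}{(1-\rho_{\max})(1-2q_{\max})^2}.$$
A quartet algorithm pays this factor and no more. Under planted clique conjectures, no polynomial-time algorithm improves on it by a power of $d$, and a polynomial gap appears even when only one node is corrupted. Finally, we prove the same barrier unconditionally for statistical query algorithms.

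## 1 Introduction

Trees are the standard example of graphical models that are easy to learn. From clean samples, the algorithm of Chow and Liu (1968) finds the maximum likelihood tree in polynomial time. For Ising trees it also uses an order-optimal number of samples (Bresler and Karzand, 2020).

This paper asks how much of this survives when the nodes are observed through binary symmetric channels with unknown, unequal crossover probabilities. Katiyar et al. (2020) showed that the tree is then identifiable only up to exchanges of leaves with their neighbors. Suppose that edge correlations have magnitudes in $[\rho_{\min},\rho_{\max}]$ and that crossover probabilities are at most $q_{\max}$. Put
$$\epsilon\triangleq1-\rho_{\max},\qquad \kappa\triangleq1-2q_{\max},\qquad \rho_q\triangleq\kappa\rho_{\min},\qquad n_0\triangleq\frac1{\epsilon\rho_q^2}.$$
Tandon et al. (2021) proved that $\Omega(n_0\log d)$ samples are necessary for this partial recovery. They also proved that $O(\epsilon^{-2}\kappa^{-6}\rho_{\min}^{-8}\log d)$ samples suffice for their Symmetrized Geometric Averaging (SGA) algorithm.

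One might hope that better algorithms would bring the second bound down to the first wherever the first is tight. We give a natural class of trees on which the first bound is tight, but efficient algorithms cannot approach it. The class consists of the trees in which every internal node has at least $C\rho_q^{-2}\log(2/\epsilon)$ leaves, for a universal constant $C$. The obstruction is the factor
$$\Gamma\triangleq\frac{1-\kappa^2\rho_{\max}^2}{\kappa^2(1-\rho_{\max}^2)}=1+\frac{4q_{\max}(1-q_{\max})}{\kappa^2(1-\rho_{\max}^2)}.\tag{1}$$

Our contributions are as follows.

- Firstly, we show that the sample complexity on this class is $\Theta(n_0\log d)$. The converse of Tandon et al. (2021) therefore cannot be improved there in any parameter. We also show that the required number of leaves has the right order.

- Secondly, and most importantly, we show that the polynomial-time sample complexity is $\Gamma n_0$ up to a factor $d^{o(1)}$. The upper bound is unconditional. The lower bound assumes the planted clique conjecture, or its partite bipartite form when $\rho_q$ is small. It allows $\rho_{\min}$, $\rho_{\max}$ and $q_{\max}$ to vary with $d$ simultaneously.

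- Finally, we prove without any conjecture that statistical query algorithms meet the same barrier $\Gamma n_0$. This also holds when the parameters are fixed and only $d$ grows.

For example, let $\rho_{\min}=1/3$ and $\rho_{\max}=1-d^{-1/2}$, and flip a single known node with probability $0.01$. On our class, $O(\sqrt d\log d)$ samples still determine the equivalence class, as they do without noise. Under the planted clique conjecture, polynomial-time algorithms now need $d^{1-o(1)}$ samples.

### 1.1 Related Work

Nikolakakis et al. (2019) gave conditions under which the Chow-Liu algorithm tolerates unequal noise. Partial recovery was extended to larger alphabets by Katiyar et al. (2021), and was related to phylogenetics by Casanellas et al. (2021). Zhang and Tan (2021) studied latent trees under arbitrary corruptions. The lower bounds in this literature are information-theoretic, as is the classical inverse-square lower bound for resolving a short phylogenetic edge (Steel and Székely, 2002).

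The closest statistical result is that of Bunea et al. (2020) on variable clustering. They showed that the minimax separation between clusters improves with the size of the smallest cluster. They attained it by an exponential-time procedure and raised the question of a computational gap. Even et al. (2024) gave low-degree evidence for a gap in Gaussian clustering with many clusters. In the latent model of Bunea et al., the members of a cluster have equal loadings. Here each node has its own unknown attenuation and sign, and the tree joining the clusters must also be found.

Our hard instances have two clusters and resemble sparse principal component analysis, whose hardness was first derived from planted clique by Berthet and Rigollet (2013). We use the Gaussianization of Ma and Wu (2015) and Brennan et al. (2018), the rotation technique of Brennan and Bresler (2020), and the statistical query method of Feldman et al. (2017). The new difficulty is that every node is observed. The reduction must therefore supply a noisy copy of the hidden variable without knowing that variable. The way we do this produces the factor $\Gamma$.

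On the algorithmic side, quartet tests that may abstain appear in Anandkumar et al. (2011). Estimating hidden nodes by majority vote is a standard device in phylogenetics (Mossel, 2004).

## 2 Preliminaries and Problem Statement

A *sign* is a random variable with values in $\{+1,-1\}$. Logarithms are natural. All proofs are in the appendices.

### 2.1 System Model

Let $\mathbf X=(X_1,\dots,X_d)$, $d\ge4$, be an Ising model on a tree $\mathrm T$. We observe $Y_i=X_iN_i$, where the $N_i$ are independent signs, independent of $\mathbf X$, with $\Pr(N_i=-1)=q_i$. We keep the three assumptions of Tandon et al. (2021).

- **P1.** The external field is zero. Equivalently, $X_1$ is uniform, and $X_1$ and the products $X_iX_j$ across the edges are mutually independent.
- **P2.** On each edge, $\rho_{i,j}\triangleq\mathbb E[X_iX_j]$ satisfies $0<\rho_{\min}\le|\rho_{i,j}|\le\rho_{\max}<1$.
- **P3.** Each $q_i$ lies in $[0,q_{\max}]$, where $q_{\max}<1/2$.

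Write $\kappa_i\triangleq1-2q_i$. For $i\ne j$, the noisy correlation is $r_{ij}\triangleq\mathbb E[Y_iY_j]=\kappa_i\kappa_j\rho_{i,j}$, where $\rho_{i,j}$ is the product of the edge correlations on the path from $i$ to $j$.

### 2.2 Equivalent Tree Structures

A *cluster* consists of an internal node and the leaves adjacent to it. Two clusters are *adjacent* if their internal nodes are. The equivalence class $[\mathrm T]$ is obtained by letting any member of each cluster play the role of its internal node. Knowing $[\mathrm T]$ is thus the same as knowing the clusters and their adjacencies.

Let $\mathcal C_M$ be the set of models satisfying P1–P3 in which every cluster has at least $M$ nodes.

### 2.3 Problem Statement

An estimator $\Psi$ maps $n$ independent noisy samples to a tree. It may be randomized and may know $\rho_{\min},\rho_{\max},q_{\max}$ and $M$. Its *error on $\mathcal C_M$* is the supremum over $\mathcal C_M$ of $\Pr(\Psi\notin[\mathrm T])$. We address two questions.

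(a) How many samples are necessary, with and without a limit on computation?

(b) How many samples are sufficient, with and without such a limit?

Section 3 treats (a), and Sections 4 and 5 treat (b).

## 3 Impossibility Results

Throughout this section, $\rho_{\min}\le1/3$ and $\rho_{\max}\ge2/3$.

**Theorem 1 (Necessary Samples).** *Let $d\ge128$ and $2\le M\le d/4$. Define*
$$\Lambda_M\triangleq\frac{1+3\kappa^2}{1-\kappa^2}\,e^{12M\rho_q^2}-1,$$
*with $\Lambda_M=\infty$ if $\kappa=1$. Every estimator has error greater than $1/2$ on $\mathcal C_M$ if*
$$n\le\frac{n_0\log d}{24}\max\Big\{1,\frac2{\epsilon\Lambda_M}\Big\}.$$

The first term of the maximum carries the converse of Tandon et al. (2021) over to $\mathcal C_M$. The second shows that large clusters are needed to attain it. For $M=2$, the maximum is of order $\Gamma$. If $\epsilon\le q_{\max}^2$ and $M\le\log(1/\epsilon)/(48\rho_q^2)$, it is still at least $\epsilon^{-1/4}$, because $\Lambda_M\le2e^{12M\rho_q^2}/q_{\max}$.

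We next show that for efficient estimators the factor $\Gamma$ persists when the clusters are large. We use two conjectures, both stated in Section 2 of Brennan and Bresler (2020). Each asserts that, for every fixed $\gamma>0$, no randomized polynomial-time test distinguishes the given distributions with error probability tending to zero.

- **PC (planted clique).** The first distribution is the random graph $G(N,1/2)$. The second has, in addition, a uniformly placed clique of size $K\le N^{1/2-\gamma}$.
- **$k$-BPC ($k$-part bipartite planted clique).** The first distribution is a uniform $N\times N'$ binary matrix, where $N$ and $N'$ are polynomially related. The second has, in addition, a $K\times K'$ submatrix set to ones, with $K\le N^{1/2-\gamma}$ and $K'\le(N')^{1/2-\gamma}$. The planted columns form a uniform subset. The rows are divided into $K$ known blocks of equal size, and one uniform row of each block is planted.

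As is usual for such reductions, we allow real arithmetic and exact sampling of Bernoulli and Gaussian variables.

**Theorem 2 (Necessary Samples in Polynomial Time).** *Fix $\eta\in(0,1/2)$. Let the parameters depend on $d\to\infty$, with $n_0\le d^{O(1)}$, $\Gamma\ge d^\eta$ and*
$$n\le d^{-\eta}\,\Gamma n_0.\tag{2}$$
*In either of the following cases, no polynomial-time estimator has error tending to zero on $\mathcal C_M$.*

*(a) PC holds, $\rho_q\ge(\log d)^{-4}$, $\epsilon\ge d^{-1/2}$ and $M\le d^{\eta/2}$. Here the conclusion holds even if only one known node is noisy.*

*(b) $k$-BPC holds, $\rho_q\le(\log d)^{-4}$ and $M\le d^{1/2-\eta}$.*

If $\Gamma<d^\eta$, Theorem 1 already rules out recovery under (2). Theorem 2 also excludes error at most $1/3$. Indeed, a plurality vote over $\lceil\log d\rceil$ batches would make the error vanish, and the extra factor can be absorbed by using the same reductions with a slightly smaller $\eta$.

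The reason for the factor $\Gamma$ is as follows. Let $u,v$ be adjacent internal nodes with correlation $\rho_{\max}$. Only the samples with $X_u\ne X_v$ reveal whether a leaf is attached to $u$ or to $v$. If these samples were marked, order $n_0\log d$ samples would suffice. Even with $X_u$ known, the obvious marker is the noisy one, $X_uY_v$, and
$$\operatorname{corr}(X_uX_v,\;X_uY_v)^2=1/\Gamma\qquad\text{when }q_v=q_{\max}.\tag{3}$$
The leaves of $v$ together give an almost perfect marker, but they have to be found first.

Our last impossibility result needs no conjecture. Given $\phi:\{\pm1\}^d\to[0,1]$, the oracle $\mathrm{VSTAT}(n)$ returns any value within $\max\{1/n,\sqrt{p(1-p)/n}\}$ of $p=\mathbb E\phi(\mathbf Y)$ (Feldman et al., 2017). It models algorithms that use the data only through averages, such as Chow-Liu and SGA.

**Theorem 3 (Necessary Statistical Queries).** *Let $1\le s<M\le\sqrt d/2$ be integers, and let*
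$$n\le\frac{\Gamma n_0}{28\,s^2e^{12s\rho_q^2}}.$$
*An algorithm with error at most $1/2$ on $\mathcal C_M$ for every $\mathrm{VSTAT}(n)$ oracle must make at least*
$$\frac{(d/(4M))^{s+1}}{8M^2e^{12M\rho_q^2}}$$
*queries in the worst case.*

## 4 A Polynomial-Time Algorithm and its Sufficiency Result

We now show that the barrier $\Gamma n_0$ can be reached. Call the quartet $ik|jl$ *true* if some edge of $\mathrm T$ separates $\{i,k\}$ from $\{j,l\}$. The path formula gives
$$\frac{r_{il}r_{jk}}{r_{ik}r_{jl}}=\prod_{e\text{ separating }ik|jl}\rho_e^{2}\prod_{e\text{ separating }il|jk}\rho_e^{-2}.\tag{4}$$
Hence $ik|jl$ is true whenever $r_{ik}r_{jl}-r_{il}r_{jk}$ is nonzero and has the sign of $r_{ik}r_{jl}$.

For fixed $i,j$ and $\sigma\in\{\pm1\}$, let $c_k^\sigma\triangleq\mathbb E[Y_iY_k\mid Y_iY_j=\sigma]$. Then $c^\sigma_k=(r_{ik}+\sigma r_{jk})/(1+\sigma r_{ij})$, and so
$$r_{ik}r_{jl}-r_{il}r_{jk}=\frac{1-r_{ij}^2}{2}\,F,\qquad F\triangleq c_k^-c_l^+-c_k^+c_l^-.\tag{5}$$
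Let $n^\sigma$ be the number of samples with $Y_iY_j=\sigma$. Hats denote empirical versions.

**Algorithm 1: Certified Quartets (CQ).** Let $L=\log(6d^3/\tau)$.

1. For all distinct $i,j,k,l$ with $n^+,n^->0$, form the box that places an interval of radius $\sqrt{2L/n^\sigma}$ around each of the four values $\hat c_k^\sigma,\hat c_l^\sigma$. *Certify* $ik|jl$ if $|\hat r_{ik}|,|\hat r_{jl}|>\sqrt{2L/n}$ and $\hat r_{ik}\hat r_{jl}F>0$ at all 16 corners of the box.
2. Put two nodes in the same cluster if no certified quartet has them on opposite sides.
3. For each cluster $U$, form a graph $G_U$ on the nodes outside $U$. Join $j$ and $l$ if $ik|jl$ is certified for some $i,k\in U$.
4. Make two clusters adjacent if, for every other cluster $U$, they lie in the same component of $G_U$.

**Theorem 4 (Sufficient Samples in Polynomial Time).** *CQ runs in time $O(nd^3+d^4)$. It has error at most $\tau$ on $\mathcal C_2$ if*
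$$n\ge2^{13}\,\Gamma n_0\log(6d^3/\tau).$$

Unlike SGA, CQ decides a quartet only when the data support the decision. It needs no knowledge of $\rho_{\min}$, $\rho_{\max}$ or $q_{\max}$.

## 5 Coherent Majority Search (CMS)

We now remove the factor $\Gamma$ by searching for sets of nodes whose majority vote reproduces a hidden node. Let
$$\delta\triangleq\epsilon/120,\qquad m\triangleq\text{the least odd integer}\ge6\rho_q^{-2}\log(1/\delta),\qquad M_0\triangleq3m+1.$$
Write $\mathbf y_j\in\{\pm1\}^n$ for the observations of node $j$. Let $\mathrm{ham}$ be the Hamming distance divided by $n$. Let $\mathrm{dist}(\mathbf x,\mathbf x')\triangleq\min_\pm\mathrm{ham}(\mathbf x,\pm\mathbf x')$, which also satisfies the triangle inequality.

Consider a set $\mathcal A$ of $3m$ nodes, with a choice of $s_j\in\{\pm1\}$ for each $j\in\mathcal A$. For an $m$-subset $\mathcal B\subset\mathcal A$, let $\mathrm{maj}(\mathcal B)$ be the entrywise majority of the vectors $s_j\mathbf y_j$, $j\in\mathcal B$. The signed set $\mathcal A$ is *coherent* if
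$$\mathrm{ham}(\mathrm{maj}(\mathcal B),\mathrm{maj}(\mathcal B'))\le\delta\qquad\text{for all $m$-subsets }\mathcal B,\mathcal B'\subset\mathcal A.$$
Its *vote* is the majority vector of its first $m$ nodes.

**Algorithm 2: CMS.**

1. For each node $j$, list the votes of all coherent signed sets that avoid $j$. Going through them in a fixed order, keep a maximal subset $\mathcal R_j$ with pairwise $\mathrm{dist}>10\delta$.
2. Let $\mathbf z_j$ maximize $\langle\mathbf y_j,\mathbf x\rangle$ over $\mathbf x\in\mathcal R_j\cup(-\mathcal R_j)$.
3. Put $i$ and $j$ in the same cluster if $\mathrm{dist}(\mathbf z_i,\mathbf z_j)\le10\delta$. If there is only one cluster, return a star.
4. In each cluster, with first node $j_0$, set $s_j=\operatorname{sgn}\langle\mathbf z_j,\mathbf z_{j_0}\rangle$ and form two data vectors. One is the signed majority of the first $m$ nodes. The other is the signed majority of the next $m$ nodes, multiplied entrywise by fresh independent signs of mean $\rho_{\max}$.
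5. Run CQ on these vectors, with parameter $\tau/2$, to find which clusters are adjacent.

In both algorithms the output is arbitrary if a step cannot be carried out.

**Theorem 5 (Sufficient Samples).** *Let $\tau\in(0,1)$. CMS runs in time $n\,d^{O(m)}$. For a universal constant $C$, it has error at most $\tau$ on $\mathcal C_{M_0}$ if*
$$n\ge C\,n_0\log(d/\tau).$$

A coherent set need not lie in one cluster. The key fact is that its vote nevertheless tracks some internal node. Every set of $3m$ nodes contains two $m$-subsets that are conditionally independent given one internal node. Their majorities are very unlikely to agree unless both follow that node, up to sign. This probability is small enough to pay for all $d^{O(m)}$ candidate sets without losing a logarithmic factor.

Theorems 1 and 5 show that the sample complexity on $\mathcal C_M$ is $\Theta(n_0\log d)$ for $M_0\le M\le d/4$. Theorems 2 and 4 place the polynomial-time sample complexity at $\Gamma n_0$, up to a factor $d^{o(1)}$. The table gives three examples on $\mathcal C_{M_0}$, with factors $d^{o(1)}$ omitted.

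| $\rho_{\min}$ | $1-\rho_{\max}$ | $1-2q_{\max}$ | Any estimator | Polynomial time | SGA guarantee |
|---|---|---|---|---|---|
| $1/3$ | $d^{-0.5}$ | $0.98$ | $d^{0.5}$ | $d$ (PC) | $d$ |
| $1/3$ | $1/3$ | $d^{-0.2}$ | $d^{0.4}$ | $d^{0.8}$ ($k$-BPC) | $d^{1.2}$ |
| $d^{-0.1}$ | $d^{-0.1}$ | $d^{-0.1}$ | $d^{0.5}$ | $d^{0.8}$ ($k$-BPC) | $d^{1.6}$ |

The exponent in the running time of CMS also agrees with Theorem 3. Fix $\rho_{\min}$ and $q_{\max}>0$, let $\epsilon$ be small, and take $M=M_0$. Choosing $s$ to be a small multiple of $\log(1/\epsilon)$ shows that $d^{\Omega(\log(1/\epsilon))}$ queries are needed as $d\to\infty$ whenever $n\le\Gamma^{0.99}n_0$. CMS takes time $n\,d^{O(\log(1/\epsilon))}$.

## 6 Discussion and Future Work

The factor $\Gamma$ reflects a lack of information when clusters are small, and only a lack of computation when they are large. Three questions remain. First, we do not have matching bounds for all $M$ between $2$ and $M_0$. Second, our hardness results stop near $M=\sqrt d$, beyond which we expect spectral methods to help. Finally, it would be of interest to base Theorem 2(b) on the ordinary planted clique conjecture.

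## A Proof of Theorem 1

In Appendices A–C we write $\rho=\rho_{\max}$. Fix two nodes $u,v$, and let $\mathcal L$ be the set of the other $d-2$ nodes. For $S\subset\mathcal L$, let $P_S$ be the law of $\mathbf Y$ in the following model.

- The edge $\{u,v\}$ has correlation $\rho$.
- Each $j\in S$ is a leaf of $v$, with correlation $\rho_{\min}/\rho\le1/2$.
- Each $j\in\mathcal L\setminus S$ is a leaf of $u$, with correlation $\rho_{\min}$.
- Node $u$ is noiseless, and all other nodes have crossover probability $q_{\max}$.

For $M\ge2$ and $M-1\le|S|\le d-M-1$, this model lies in $\mathcal C_M$ and the cluster of $v$ is $S\cup\{v\}$. Different such sets $S$ therefore give different equivalence classes.

Put $\xi=X_uX_v$, $H=Y_uY_v$ and $Z_j=Y_uY_j$. The sign $Y_u$ is uniform and independent of these variables. Given $\xi$, the signs $H$ and $Z_j$, $j\in\mathcal L$, are independent, and
$$\mathbb E\xi=\rho,\qquad\mathbb E[H\mid\xi]=\kappa\xi,\qquad\mathbb E[Z_j\mid\xi]=\rho_q+\frac{\rho_q}{\rho}(\xi-\rho)\mathbf 1\{j\in S\}.\tag{6}$$
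We will use the bound $\rho^2(1-\rho_q^2)\ge\frac49\cdot\frac89>\frac13$.

Fix $S_0$ with $|S_0|=M-1$. Our hypotheses are $P_{S_0\cup\{j\}}$ for $j\in\mathcal L\setminus S_0$. There are at least $d/2$ of them.

The vector $O=(H,(Z_i)_{i\ne j})$ has the same law under $P_{S_0\cup\{j\}}$ and $P_{S_0}$. Given $O$, the mean of $Z_j$ is $\rho_q+(\rho_q/\rho)(\mathbb E[\xi\mid O]-\rho)$ under the first law and $\rho_q$ under the second. Thus
$$D(P_{S_0\cup\{j\}}\|P_{S_0})\le\chi^2(P_{S_0\cup\{j\}}\|P_{S_0})=\frac{\rho_q^2\,V}{\rho^2(1-\rho_q^2)}\le3\rho_q^2V,$$
where $V=\operatorname{Var}(\mathbb E[\xi\mid O])$. Clearly $V\le1-\rho^2\le2\epsilon$.

For a second bound, let $Q_\pm$ be the law of $O$ given $\xi=\pm1$, and let $Q$ be its unconditional law. Bayes' rule gives
$$\mathbb E[\xi\mid O]-\rho=\frac{1-\rho^2}{2}\cdot\frac{Q_+(O)-Q_-(O)}{Q(O)}.$$
Since $Q\ge\frac{1+\rho}2Q_+$, it follows that $V\le\epsilon^2\chi^2(Q_-\|Q_+)$.

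The laws $Q_\pm$ are products, and signs with means $-x$ and $x$ have $\chi^2$-divergence $4x^2/(1-x^2)$. For $x=\rho_q/\rho\le1/2$, this is at most $12\rho_q^2$. Hence $\chi^2(Q_-\|Q_+)\le\Lambda_M$, and
$$D(P_{S_0\cup\{j\}}\|P_{S_0})\le\frac6{n_0}\min\{1,\epsilon\Lambda_M/2\}.$$
For uniform $j$, the mutual information between $j$ and the $n$ samples is therefore at most $\frac14\log d$. By Fano's inequality, the error is at least
$$1-\frac{\frac14\log d+\log2}{\log(d/2)},$$
which exceeds $1/2$ for $d\ge128$. ∎

## B Proof of Theorem 2

Suppose that a polynomial-time estimator $\Psi$ has error $o(1)$. Let $\ell=\log d$, and take $d$ large.

For $(\xi,H)$ as in (6), let $\pi(h)=\Pr(\xi=-1\mid H=h)$ and $\pi^*=\max_h\pi(h)$. We have $\Pr(\xi=-1)=\epsilon/2$ and $\Pr(H=h)\ge(1-\kappa\rho)/2$. Together with (1), this gives
$$\frac\epsilon2\le\pi^*\le\frac{\epsilon}{1-\kappa\rho}\le\frac1{\kappa^2\Gamma},\qquad\Gamma\le\frac1{\kappa^2\epsilon}\le n_0.\tag{7}$$

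Both reductions generate signs $H_t$ and $Z_{tj}$ for $t\le n$ and $j\in\mathcal L$. Sample $t$ is then formed by drawing a uniform $Y_u$ and setting $Y_v=Y_uH_t$ and $Y_j=Y_uZ_{tj}$. We let $\hat S$ be the set of nodes other than $v$ in the cluster of $v$ returned by $\Psi$.

### B.1 Part (a)

Set
$$N=\lceil\Gamma^2d^{-\eta/2}\rceil,\qquad K=\lceil4N\ell^8/\Gamma\rceil.$$
Since $\kappa\ge\ell^{-4}$ and $\epsilon\ge d^{-1/2}$, (7) gives $N\le d-2$. Moreover, $K/\sqrt N=O(\ell^8d^{-\eta/4})$ and $K/4\ge d^{\eta/2}\ge M$.

Take a PC instance with $2N$ vertices and clique size $K$. Consider the $N\times N$ adjacency matrix between the first and second halves of the vertex set. Pad it with fair bits to $d-2$ columns, indexed by $\mathcal L$. For each integer $k\in[K/4,K]$, do the following.

1. For $t=1,\dots,n$ independently, draw $H_t$ with mean $\kappa\rho$, and mark $t$ with probability $\pi(H_t)N/k$. This is a probability because $k/N\ge\ell^8/\Gamma\ge\pi^*$.
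2. Assign distinct, uniformly random rows of the matrix to the marked indices, aborting if there are too few rows. Assign fresh rows of fair bits to the other indices.
3. If entry $j$ of the row assigned to $t$ is $0$, set $Z_{tj}=1$. If it is $1$, draw $Z_{tj}$ independently with mean $-1/3$. Run $\Psi$.

Declare "planted" if, for some $k$, the set $\hat S$ is a clique of the input graph with at least $K/4$ vertices. With probability $1-o(1)$, the graph $G(2N,1/2)$ has no such clique.

In the planted case, each half contains at least $K/4$ clique vertices with probability $1-o(1)$. Condition on such a clique. Let $S$ be its part among the columns, and consider the run in which $k$ is the number of clique rows.

Let $\xi_t=-1$ if $t$ receives a clique row, and $\xi_t=1$ otherwise. Step 3 turns a fair bit into a sign of mean $1/3$. So, given all the pairs $(\xi_t,H_t)$, the $Z_{tj}$ are independent, with mean $\xi_t/3$ for $j\in S$ and mean $1/3$ for $j\notin S$.

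If the rows were drawn with replacement, the pairs $(\xi_t,H_t)$ would be independent with exactly the law in (6). For an urn of $N$ balls of two colors, the color sequences of $J$ draws with and without replacement are within total variation distance $4J/N$ (Diaconis and Freedman, 1980, Theorem 4). By (2), the number $J$ of marked indices satisfies
$$\mathbb EJ=\frac{n\epsilon N}{2k}\le\frac{n\epsilon\Gamma}{\ell^8}\le\frac{d^{-\eta}\Gamma^2}{\rho_q^2\ell^8}\le d^{-\eta/2}N.$$
Conditioning on the $H_t$ and on the marks, we see that the generated data are within total variation distance $4d^{-\eta/2}$ of $n$ independent samples from the following model.

The tree is that of $P_S$. The edge $\{u,v\}$ has correlation $\rho$, all other edges have correlation $1/3$, and only $v$ is noisy. This model lies in $\mathcal C_M$. Hence $\hat S=S$ with probability $1-o(1)$, and the test contradicts PC.

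### B.2 Part (b)

Set
$$B=\lceil\Gamma d^{-\eta/4}\rceil,\qquad K=\lceil\Gamma d^{-\eta/2}\rceil,\qquad N=KB,\qquad K'=\lceil d^{1/2-\eta}\rceil.$$
Then $N$ and $d$ are polynomially related, and $K/\sqrt N=O(d^{-\eta/8})$. Take a $k$-BPC instance with $K$ blocks of $B$ rows, with columns indexed by $\mathcal L$, and with $K'$ planted columns. To analyze the planted case, fix the set $Q$ of planted rows and the set $S$ of planted columns.

**Step 1: Gaussian entries.** Let $\varphi_\mu$ be the density of $\mathcal N(\mu,1)$, and take $\mu=1/\ell$. Replace each $1$ by a draw from $\varphi_\mu$. Replace each $0$ by a draw from the density proportional to $(2\varphi_0-\varphi_\mu)_+$, which can be obtained by rejection sampling from $\varphi_0$.

Put $\beta=\int(\varphi_\mu-2\varphi_0)_+$. The integrand vanishes below $\ell\log2$, so $\beta=e^{-\Omega(\ell^2)}$. A fair bit is mapped to the density
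$$\frac{\varphi_\mu}2+\frac{(2\varphi_0-\varphi_\mu)_+}{2(1+\beta)}\ge\frac{\varphi_0}{1+\beta}.$$
There are only $d^{O(1)}$ entries. Up to total variation distance $o(1)$, we therefore obtain
$$G=\ell^{-1}\mathbf 1_Q\mathbf 1_S^{\top}+W,$$
where $W$ has independent standard Gaussian entries.

**Step 2: A design matrix coupled to the noisy node.** Independently for each $t\le n$, proceed as follows.

- Draw $H_t$ with mean $\kappa\rho$, and choose a uniform block.
- For each row $i$ of that block, draw a sign $\xi_{ti}$ that equals $-1$ with probability $\pi(H_t)$. These draws are independent given $H_t$.
- Let $\mathbf a_t\in\mathbb R^N$ have entries $\xi_{ti}-\rho$ on that block and zero elsewhere.

Let $A$ be the matrix with rows $\mathbf a_t^\top$. The chosen block contains exactly one row $i\in Q$. Writing $\xi_t=\xi_{ti}$ for that row, we have
$$(A\mathbf 1_Q)_t=\xi_t-\rho.$$
The pairs $(\xi_t,H_t)$ are independent with exactly the law in (6), although the reduction does not know $Q$.

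We claim that
$$\|A\|^2\le\rho_q^{-2}\ell^{-4}\qquad\text{with probability }1-o(1).\tag{8}$$

Each $\xi_{ti}$ has variance $1-\rho^2$. Since $\mathbb E[\xi\mid H]$ is affine in $H$, two distinct signs in the same block have covariance
$$\operatorname{Var}(\mathbb E[\xi\mid H])=\frac{\operatorname{Cov}(\xi,H)^2}{\operatorname{Var}H}=\frac{\kappa^2(1-\rho^2)^2}{1-\kappa^2\rho^2}=\frac{1-\rho^2}{\Gamma}.$$
The matrix $\mathbb E[\mathbf a_t\mathbf a_t^\top]$ is block diagonal, and $B\le\Gamma$. Hence, by (2),
$$\Big\|\sum_t\mathbb E[\mathbf a_t\mathbf a_t^\top]\Big\|\le\frac{n(1-\rho^2)}K\Big(1+\frac B\Gamma\Big)\le\frac{4n\epsilon}K\le\nu,\qquad\nu\triangleq4d^{-\eta/2}\rho_q^{-2}.$$

Next let $R=\rho_q^{-2}\ell^{-6}$, so that $R\ge\ell^2$. We have $\|\mathbf a_t\|^2\le B\epsilon^2+4J_t$, where the number $J_t$ of negative signs is stochastically dominated by $\mathrm{Bin}(B,\pi^*)$. By (7) and $\epsilon\le1/3$,
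$$B\epsilon^2\le B\pi^*\le2d^{-\eta/4}\rho_q^{-2}=o(R).$$
Therefore
$$\Pr(\|\mathbf a_t\|^2>R)\le\Pr(J_t\ge R/5)\le(5eB\pi^*/R)^{R/5}=e^{-\Omega(\ell^2)}.$$

We now use the matrix Chernoff bound (Tropp, 2012, Theorem 1.1). Consider independent positive semidefinite $N\times N$ matrices of norm at most $R$, whose expected sum has norm at most $\nu$. For $x\ge e\nu$, their sum has norm at least $x$ with probability at most $N(e\nu/x)^{x/R}$.

Apply this to the matrices $\mathbf a_t\mathbf a_t^\top\mathbf 1\{\|\mathbf a_t\|^2\le R\}$, with $x=\rho_q^{-2}\ell^{-4}$. Here $\nu=o(x)$ and $x/R=\ell^2$. A union bound over $t$ removes the truncation and proves (8).

**Step 3: Rotation.** Let $\bar A=\rho_q\ell^2A$, and abort if $\|\bar A\|>1$. With a fresh standard Gaussian matrix $W'$, compute
$$G'=\bar AG+(I-\bar A\bar A^\top)^{1/2}W'.$$
Given all the variables of Step 2, the noise in each column of $G'$ has identity covariance, and the columns are independent. Up to total variation distance $o(1)$, we thus have
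$$G'_{tj}=\rho_q\ell\,(\xi_t-\rho)\mathbf 1\{j\in S\}+W''_{tj},$$
where $W''$ is standard Gaussian and independent of the pairs $(\xi_t,H_t)$.

**Step 4: Rounding.** Draw the $Z_{tj}$ independently, with means $\rho_q+G'_{tj}/(\rho\ell)$ clipped to $[-1,1]$. Without clipping, averaging over $W''_{tj}$ would give exactly the conditional mean in (6). That mean has magnitude at most $1/2$, so clipping occurs only if $|W''_{tj}|\ge\ell/3$. Clipping therefore changes each conditional mean by $e^{-\Omega(\ell^2)}$. Since $nd=d^{O(1)}$, the generated data are within total variation distance $o(1)$ of $P_S^{\otimes n}$.

**The test.** Run $\Psi$. Declare "planted" if $\hat S$ consists of $K'$ columns on which at least $K$ rows of the input are all ones. In the planted case $P_S$ comes from a model in $\mathcal C_M$, so $\hat S=S$ with probability $1-o(1)$. A uniform matrix contains an all-ones $K\times K'$ submatrix with probability at most $N^Kd^{K'}2^{-KK'}$. This is $o(1)$, because $K,K'\ge d^{\Omega(1)}$. The test contradicts $k$-BPC. ∎

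## C Proof of Theorem 3

We use the laws $P_S$ of Appendix A, with $P_\varnothing$ as a reference. Let $f_S=P_S/P_\varnothing$.

**Pairwise correlations.** Relative to a sign of mean $x$, the likelihood ratios of signs with means $x+\theta$ and $x+\theta'$ have inner product $1+\theta\theta'/(1-x^2)$. Let $\xi'$ be an independent copy of $\xi$, and put
$$\Theta=\frac{(\xi-\rho)(\xi'-\rho)}{1-\rho^2},\qquad b=\frac{\rho_q^2(1-\rho^2)}{\rho^2(1-\rho_q^2)}.$$
For $k=|S\cap S'|$, (6) then gives
$$\mathbb E_\varnothing[f_Sf_{S'}]=\mathbb E\big[(1+\Theta/\Gamma)(1+b\Theta)^k\big].$$
We have $\mathbb E\Theta=0$ and $\mathbb E\Theta^2=1$. Also $|b\Theta|\le12\rho_q^2$, $b\le6/n_0$ and $b\Gamma\le3\rho_{\min}^2\le1/3$.

For $|x|\le y$, Taylor's theorem gives $|(1+x)^k-1|\le k|x|e^{ky}$ and $|(1+x)^k-1-kx|\le\frac12k^2x^2e^{ky}$. Hence
$$\big|\mathbb E_\varnothing[(f_S-1)(f_{S'}-1)]\big|\le\Big(\frac{k^2b^2}2+\frac{kb}\Gamma\Big)e^{12k\rho_q^2}\le g(k)\triangleq\frac{7k^2e^{12k\rho_q^2}}{\Gamma n_0}.\tag{9}$$
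The hypothesis on $n$ says that $g(s)\le1/(4n)$.

**A family of sets.** Choose a prime $p\in[d/(4M),d/(2M)]$. Then $p\ge M$, and we may identify $\{1,\dots,M\}\times\mathbb F_p$ with a subset of $\mathcal L$. The graphs of the polynomials of degree at most $s$ form a family $\mathcal F$ of $p^{s+1}$ sets of size $M$. Any two of them share at most $s$ elements.

**Counting queries.** Fix the randomness of the algorithm, and answer each query $\phi$ with $p_\varnothing=\mathbb E_\varnothing\phi$. Let $p_S=\mathbb E_S\phi$ and $\Delta_S=p_S-p_\varnothing$. If the answer is invalid for $P_S$, then $|\Delta_S|>1/n$ and $\Delta_S^2>p_S(1-p_S)/n$. In that case
$$0<\operatorname{Var}_\varnothing\phi\le p_\varnothing(1-p_\varnothing)\le p_S(1-p_S)+|\Delta_S|\le2n\Delta_S^2.$$

Suppose this happens for $J$ sets of $\mathcal F$ whose $\Delta_S$ have the same sign. Average the identity $\Delta_S=\mathbb E_\varnothing[(\phi-p_\varnothing)(f_S-1)]$ over these sets. The Cauchy–Schwarz inequality and (9) give
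$$\frac1{2n}\le\frac{g(M)}J+g(s).$$
Hence $J\le4n\,g(M)\le g(M)/g(s)\le M^2e^{12M\rho_q^2}$. Counting both signs, each answer is invalid for at most $2M^2e^{12M\rho_q^2}$ sets.

For each $S$, use the oracle that returns $p_\varnothing$ whenever this is valid. The algorithm has the same output on all sets for which every answer is valid, and that output is correct for at most one of them. Averaging over its randomness, an algorithm that makes at most $t$ queries must satisfy
$$|\mathcal F|/2\le1+2tM^2e^{12M\rho_q^2}.$$
Since $|\mathcal F|\ge\max\{4,(d/(4M))^{s+1}\}$, the theorem follows. ∎

## D Proof of Theorem 4

Consider the event that the following hold for all distinct $i,j,k$ and both values of $\sigma$:
$$|\hat c_k^\sigma-c_k^\sigma|\le\sqrt{2L/n^\sigma},\qquad|\hat r_{ij}-r_{ij}|\le\sqrt{2L/n},\qquad n^\sigma\ge n(1-r_{ij}^2)/8.\tag{10}$$
By Hoeffding's inequality, applied conditionally on the values of $Y_iY_j$ in the first case, each of the first two bounds fails with probability at most $2e^{-L}$. For the third, note that $\Pr(Y_iY_j=\sigma)\ge\max\{\epsilon/2,(1-r_{ij}^2)/4\}$. By the Chernoff bound, it fails with probability at most $e^{-n\epsilon/16}\le e^{-L}$. So (10) holds with probability at least $1-6d^3e^{-L}=1-\tau$. We assume it from now on.

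**Every certified quartet is true.** The function $F$ is affine in each argument, so its common sign at the corners is its sign throughout the box. The box contains the true parameters, and $\hat r_{ik},\hat r_{jl}$ have the correct signs. The claim follows from (4) and (5).

**Any two disjoint edges form a certified quartet.** Name the edges $\{i,k\}$ and $\{j,l\}$ so that the path from $k$ to $l$ is $k,i,\dots,j,l$. Let $\bar\kappa$ and $\underline\kappa$ be the larger and the smaller of $\kappa_i,\kappa_j$. Put
$$y_k=\kappa_k|\rho_{i,k}|\ge\rho_q,\qquad y_l=\kappa_l|\rho_{j,l}|\ge\rho_q,\qquad\theta=\frac{\underline\kappa(1-\rho_{i,j}^2)}{1-r_{ij}^2}\le\bar\kappa.$$
Since $\Gamma\ge\kappa^{-2}$, we have $|r_{ik}|,|r_{jl}|\ge\kappa\rho_q>2\sqrt{2L/n}$. The first condition for certification therefore holds.

By (4) and (5), the true value of $F$ has the sign of $r_{ik}r_{jl}$, and $|F|=2\bar\kappa\theta y_ky_l$.

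The sign $Y_kX_i$ is independent of $(X_i,Y_i,Y_j)$, so $|c_k^\sigma|\le y_k$. When $\bar\kappa<1/3$, the formula for $c_k^\sigma$ also gives $|c_k^\sigma|\le2\bar\kappa y_k/(1-\bar\kappa^2)$. In every case $|c_k^\sigma|\le3\bar\kappa y_k$. Likewise $|c_l^\sigma|\le3\bar\kappa y_l$.

By (10), each coordinate of each corner is within $h=8\sqrt{L/(n(1-r_{ij}^2))}$ of its true value. Now
$$1-r_{ij}^2\le1-\kappa^4\rho_{i,j}^4\le2(1-\kappa^2\rho_{i,j}^2),$$
and the expression in (1) is nondecreasing in $\rho_{\max}$. Therefore
$$\frac1{(1-r_{ij}^2)\theta^2}=\frac{1-r_{ij}^2}{\underline\kappa^2(1-\rho_{i,j}^2)^2}\le\frac{2\Gamma}\epsilon.$$
The bound on $n$ then gives $h\le\theta\rho_q/8$. At each corner, $F$ differs from its true value by at most
$$6\bar\kappa(y_k+y_l)h+2h^2\le\Big(\frac32+\frac1{32}\Big)\bar\kappa\theta y_ky_l<|F|.$$
So the quartet is certified.

**Steps 2–4 are correct.** An edge that separates a true quartet joins two internal nodes, so it does not split a cluster. Conversely, in $\mathcal C_2$ every node lies on an edge inside its own cluster. Two nodes in different clusters are thus on opposite sides of a certified quartet. Step 2 therefore finds the clusters.

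If $ik|jl$ is true and $i,k\in U$, then all of $U$ lies on one side of the separating edge. So $j$ and $l$ are connected in $\mathrm T-U$. Conversely, each edge of $\mathrm T-U$ forms a certified quartet with an edge inside $U$. Thus $G_U$ and $\mathrm T-U$ have the same components. Two clusters are adjacent exactly when no third cluster separates them, so Step 4 is correct.

Computing the empirical means takes time $O(nd^3)$, and the rest takes time $O(d^4)$. ∎

## E Proof of Theorem 5

Let $c(j)$ be the internal node of the cluster of $j$. We can write $Y_j=X_{c(j)}E_j$. The signs $E_j$ are independent of one another and of the internal variables, and their means $w_j$ satisfy $|w_j|\ge\rho_q$.

Let $\mathrm T^+$ be the subtree of internal nodes, with a pendant node for each $Y_j$ attached to $c(j)$. The products across the edges of $\mathrm T^+$ are independent. Write $\mathbf x_u\in\{\pm1\}^n$ for the hidden values of the internal node $u$.

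### E.1 Three events

**(E1)** *For all distinct internal nodes $u,v$, we have $\mathrm{dist}(\mathbf x_u,\mathbf x_v)>30\delta$.*

Each value of $X_uX_v$ has probability at least $\epsilon/2=60\delta$. By the Chernoff bound, (E1) fails with probability at most $d^2e^{-n\epsilon/16}$.

**(E2)** *For every internal node $u$ and every $m$-subset $\mathcal B$ of its cluster, with $s_j=\operatorname{sgn}w_j$, we have $\mathrm{ham}(\mathrm{maj}(\mathcal B),\mathbf x_u)\le\delta/2$.*

By Hoeffding's inequality, each entry of the majority is wrong with probability at most $e^{-m\rho_q^2/2}\le\delta^3$. More than $\delta n/2$ entries are wrong with probability at most $(2e\delta^2)^{\delta n/2}\le\delta^{\delta n/2}$. So (E2) fails with probability at most $d^m\delta^{\delta n/2}$.

**(E3)** *The vote of every coherent signed set is at $\mathrm{dist}$ at most $5\delta$ from some $\mathbf x_u$.*

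Fix a signed set $\mathcal A$, and mark the corresponding $3m$ pendant nodes of $\mathrm T^+$. Let $u$ be a centroid, that is, a node whose removal leaves at most $3m/2$ marked nodes in each component. This node cannot be pendant.

The components can be divided into two groups with at least $m$ marked nodes each. If some component has at least $m$ marked nodes, let it form the first group. Otherwise, add components to the first group until its count reaches $m$, at which point the count is below $2m$. In both cases at least $m$ marked nodes remain.

Choose $m$-subsets $\mathcal B$ and $\mathcal B'$ of $\mathcal A$ from the two groups. Let $\mathbf v$ and $\mathbf v'$ be the entrywise products of $\mathrm{maj}(\mathcal B)$ and $\mathrm{maj}(\mathcal B')$ with $\mathbf x_u$. They depend on disjoint sets of edge products, so they are independent. Each has i.i.d. entries.

Condition on a value of $\mathbf v$ with $\mathrm{dist}(\mathbf v,\mathbf 1)\ge4\delta$. At most $(e/\delta)^{\delta n}$ vectors are within $\mathrm{ham}$-distance $\delta$ of $\mathbf v$. Each of them has $k$ negative entries for some $k\in[3\delta n,(1-3\delta)n]$. By exchangeability, $\mathbf v'$ equals any one of them with probability at most $1/\binom nk$.

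Let $k_0=\lceil3\delta n\rceil\le n/e$. Since $(n/x)^x$ is increasing for $x\le n/e$,
$$\binom nk\ge\binom n{k_0}\ge(n/k_0)^{k_0}\ge(3\delta)^{-3\delta n}.$$
Using $27e\delta<1$, we conclude that
$$\Pr\big(\mathrm{ham}(\mathbf v,\mathbf v')\le\delta,\ \mathrm{dist}(\mathbf v,\mathbf 1)\ge4\delta\big)\le(27e\delta^2)^{\delta n}\le\delta^{\delta n}.$$
Outside this event, coherence of $\mathcal A$ forces $\mathrm{dist}(\mathrm{maj}(\mathcal B),\mathbf x_u)<4\delta$. The vote is then within $5\delta$ of $\mathbf x_u$. So (E3) fails with probability at most $(2d)^{3m}\delta^{\delta n}$.

Finally, $m\le7\rho_q^{-2}\log(1/\delta)$, so the bound on $n$ gives
$$\delta n\log(1/\delta)\ge\frac C{840}\,m\log(d/\tau).$$
For large $C$, the three events hold together with probability at least $1-\tau/4$.

### E.2 Recovery of the clusters

Call $\mathcal R_j$ *good* if it consists of exactly one vector within $\mathrm{dist}$ $5\delta$ of each $\mathbf x_u$. We first check that (E1)–(E3) make every $\mathcal R_j$ good.

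By (E2), each cluster contains a coherent signed set that avoids $j$ and whose vote is within $\delta/2$ of its hidden vector. This uses $M_0=3m+1$. By (E3), every vote is near some $\mathbf x_u$. Votes near the same $\mathbf x_u$ are within $10\delta$ of each other. By (E1), votes near different hidden vectors are more than $20\delta$ apart. A maximal separated set therefore contains exactly one vote for each $u$.

Fix $j$. Condition on all the $\mathbf x_u$ and on all $\mathbf y_i$ with $i\ne j$. These determine $\mathcal R_j$ and whether (E1) holds, while the $n$ copies of $E_j$ remain independent with mean $w_j$. Suppose that (E1) holds and that $\mathcal R_j$ is good.

Put $\mathbf x^*=\operatorname{sgn}(w_j)\,\mathbf x_{c(j)}$. Let $\mathbf x$ be the candidate in Step 2 with $\mathrm{ham}(\mathbf x,\mathbf x^*)\le5\delta$. Any other candidate $\mathbf x'$ differs from $\mathbf x$ in $J\ge20\delta n$ entries. The quantity $\frac12\langle\mathbf y_j,\mathbf x-\mathbf x'\rangle$ is a sum of $J$ independent signs, with mean
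$$|w_j|\sum_{t:\,x_t\ne x'_t}x_t^*x_t\ge\rho_q(J-10\delta n)\ge\rho_qJ/2.$$
By Hoeffding's inequality, it is nonpositive with probability at most $e^{-\rho_q^2J/8}\le e^{-2\rho_q^2\delta n}$.

A union bound over $j$ and $\mathbf x'$ costs $2d^2e^{-2\rho_q^2\delta n}$, which is at most $\tau/4$ for large $C$. So, with probability at least $1-\tau/2$, (E1) holds and
$$\mathrm{ham}\big(\mathbf z_j,\ \operatorname{sgn}(w_j)\,\mathbf x_{c(j)}\big)\le5\delta\qquad\text{for all }j.$$
On this event, Step 3 finds the clusters exactly, and Step 4 uses the signs $s_j=\operatorname{sgn}(w_jw_{j_0})$.

### E.3 Recovery of the adjacencies

If there is one cluster, we are done. Otherwise, consider the vectors that Step 4 would produce from the true clusters and the true signs. In each sample, each of the two majorities for the cluster of $u$ equals $\operatorname{sgn}(w_{j_0})X_u$ times a noise sign. These noise signs are independent of one another and of the internal variables, and each is negative with probability at most $\delta^3$.

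These vectors are therefore $n$ independent samples from a model in $\mathcal C_2$ on at most $d$ nodes. Its tree is the subtree of internal nodes of $\mathrm T$, with one leaf attached to each node by an edge of correlation $\rho_{\max}$. Its crossover probabilities are at most $\delta^3$. For this model, the factor (1) is at most $2$, and the parameter corresponding to $n_0$ is at most $4n_0$.

For large $C$, Theorem 4 shows that CQ recovers the adjacencies from these vectors with probability at least $1-\tau/2$. On the event of Appendix E.2, they are the vectors that CMS actually uses. A union bound completes the proof of correctness.

The running time is dominated by examining at most $(2d)^{3m}$ signed sets, each with at most $2^{6m}$ pairs of subsets, and by comparing their votes. This takes time $n\,d^{O(m)}$. ∎
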